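# Global Minima in Constrained Restoration: Exact Recovery of Step Edges and Locally Constant Images

Claude

*Autonomous unpublished manuscript*

**Abstract**—Geman and Reynolds restore an integer-valued image from blurred data in white Gaussian noise by minimizing a cost functional with a bounded concave penalty on differences of order $k=1,2,3$. They proved that, for a suitable data weight $\lambda$, a step edge is very likely a *coordinate-wise* minimum. They left the question of global minima open.

We give conditions under which the step edge is very likely the unique *global* minimum. The point spread function is any fixed finite mask with sum one, invertible or not. The noise level $\sigma$ and the scale $\Delta$ are fixed, and the side $N$ of the lattice is large. The edge must lie at a distance of order at least $1/\lambda$ from the sides parallel to it. For $k=2,3$, its height $J$ must be of order at least $\lambda^{-(k-1)/(2k-1)}$. Under these conditions there is a sharp threshold for $\lambda$ at $c_k^*/(4\sigma^2\log N)$, where $c_1^*=4J/(J+\Delta)$, $c_2^*=10$, and $c_3^*=20$. If $\Delta>1$ and $J\ge2$, the condition on $J$ is necessary up to a constant.

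For $k=1$ we also prove exact recovery of locally constant images with curved edges and junctions. These must have a constant border, runs of length of order at least $\log N$ in each row and column, and grey levels separated by order $\sigma\sqrt{\log N}$. Finally, we show that large components and high contrast do not suffice for locally planar and quadric images under a motion blur.

**Index Terms**—Concave stabilizers, exact recovery, global minima, higher order constraints, image deblurring, model validation, parameter selection.

## I. Introduction

### A. The Validation Problem

An image $X^0$ is observed through

$$Y=\mathcal KX^0+\eta,\qquad (\mathcal KX)_s=\sum_i\gamma_iX_{s-i},\quad s\in S .$$

Here $S$ is an $N\times N$ lattice, and the $\eta_s$ are independent $N(0,\sigma^2)$ variables. The point spread function (PSF) $\gamma$ is supported in $\{-r,\dots,r\}^2$, where $r\ge1$, and has sum one. Images are integer-valued functions on the lattice $S_0$ of side $N_0=N+2r$ obtained by adding a margin to $S$. The system is therefore underdetermined.

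Geman and Reynolds [6] estimate $X^0$ by a global minimum of

$$\mathcal H(X)=\Phi(X)+\lambda\|Y-\mathcal KX\|^2,\qquad \Phi(X)=\sum_\Gamma\phi(D_\Gamma X),\qquad \phi(u)=\frac{|u|}{\Delta+|u|}, \tag{1.1}$$

where $D_\Gamma$ runs over the differences of order $k\in\{1,2,3\}$. This is their functional up to an additive constant.

Their main result [6, Theorem 2] concerns a horizontal or vertical step edge. If $\lambda\le\bar\lambda$, then with probability at least $1-\epsilon$ every change at a single pixel increases $\mathcal H$. With the other parameters fixed and $N\to\infty$, their bound is

$$\bar\lambda\sim\frac{c_k}{4\sigma^2\log N},\qquad c_1=2,\quad c_2=5,\quad c_3=14. \tag{1.2}$$

This criterion does not show that the estimator equals $X^0$. In [6, Sec. IV] they ask for the parameters that make $X^0$ the *global* minimum. As test images they propose locally polynomial ones whose components are large relative to the blur.

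### B. Summary of Results and Methodology

Theorem 1 treats the step edge for all three orders, every PSF, and every fixed noise level, when $N$ is large. It gives the sharp upper threshold for $\lambda$, provided the edge is far enough from the sides and, for $k\ge2$, high enough. For $\Delta>1$ and $J\geq2$, it also identifies the order of the least height that can be recovered: $(\log N)^{1/3}$ for $k=2$ and $(\log N)^{2/5}$ for $k=3$. In the first-order model any height will do.

Theorem 2 is nonasymptotic. It validates the first-order model, for every PSF, on locally constant images with long runs, separated grey levels, and a constant border. Theorem 3 shows that the proposed planar and quadric classes fail for the motion blur used in [6].

The main difficulty is that $\mathcal K$ may annihilate oscillating patterns, so a large perturbation can be invisible in the data. We divide the nonzero differences of a competing image into two kinds. A few lie near each true jump and may replace it at no cost. All others are *marked* and must be paid for. Away from marked differences the perturbation is essentially a function of one variable, and every PSF can be inverted locally on such functions. The number of marked differences and the data misfit then control both the rise in energy and the number of competitors.

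### C. Related Approaches

The parameter selection of [6] was extended to diagonal discontinuities by Hurn and Jennison [9], and to signal-dependent noise by Yang [15].

Nikolova [11], Nikolova *et al.* [12], and Chen, Ng, and Zhang [3] show that, for nonsmooth concave penalties, the nonzero differences of a local minimum are bounded away from zero. The closest result that we know on global minima is also in [11]. It concerns noise-free data from a two-level image of sufficiently large contrast, observed through an injective operator. Giga *et al.* [7] determine the global minima of related one-dimensional functionals for step data.

Zhang and Zhang [16] study global solutions of concave regularized regression under sparse eigenvalue and related conditions. Fan and Guan [5] obtain risk bounds for edge-counting penalties without blur. Xu and Fan [14] treat indirect measurements under a restricted isometry condition, with exact recovery in the noiseless case. For total variation in the continuum, Holler and Wirth [8] prove exact noise-free recovery of rectangular patterns from Fourier data. De Castro, Duval, and Petit [4] prove stability of the edges at low noise under a nondegenerate source condition. Our results need no injectivity, isometry, or source condition, and they give $\hat X=X^0$ at a fixed noise level.

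Several tools are borrowed. The use of subadditivity and the single-pixel calculation come from [6]. Weighing the cost of a connected defect against the number of such defects is Peierls' argument [13]. The union bound over subspaces is standard in model selection [1], and the count of sign changes in Lemma 2 is a case of variation diminution [10].

## II. Cliques and Knots

Write pixels as $(x,y)$, and let $\partial_x,\partial_y$ be forward differences. A *clique* $\Gamma$ of type $(a,b)$, where $a+b=k$, is a rectangle in $S_0$ with $a+1$ columns and $b+1$ rows. On it, $D_\Gamma=\partial_x^a\partial_y^b$. An interior pixel belongs to $m_k=4,10,20$ cliques for $k=1,2,3$.

A *knot* of $X$ is a clique with $D_\Gamma X\neq0$. Its *cost* is $\phi(D_\Gamma X)$. An image with no knots in a rectangle is a polynomial of degree less than $k$ there. If it only lacks knots with $b\ge1$, it has the form $g(x)+P(x,y)$ with $\deg P<k$.

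The *window* of a site $s\in S$ is the square of side $2r+1$ centered at $s$. Distances are taken in the maximum norm, and $\beta=\sum_i\gamma_i^2$.

For $X=X^0+U$, the change in energy is

$$\delta\mathcal H(U)=\Phi(X)-\Phi(X^0)+\lambda\|\mathcal KU\|^2-2\lambda\langle\eta,\mathcal KU\rangle. \tag{2.1}$$

**Definition 1:** $X^0$ is *recovered* if $\delta\mathcal H(U)>0$ for every integer-valued $U\ne0$.

A recovered image is also the unique minimum over positive images, or over a bounded grey scale that contains its values. Discrete grey levels are needed for this notion. Over real images, adding a small constant to $X^0$ almost surely lowers $\mathcal H$.

## III. Step Edges

A *step edge* of height $J\geq1$ is an image equal to a constant plus $J\,\mathbf 1\{x>x_0\}$. Let $R$ be the number of columns on its narrower side. We assume $R\ge2r+3$. Put

$$\lambda^*=\frac{c_k^*}{4\sigma^2\log N},\qquad c_1^*=\frac{4J}{J+\Delta},\quad c_2^*=10,\quad c_3^*=20 .$$

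**Theorem 1:** Fix $\gamma$, $\Delta>0$, $\sigma>0$, $k\in\{1,2,3\}$, and $\epsilon\in(0,1)$. There are constants $A,c>0$ such that the following hold for all large $N$, uniformly in $\lambda$ and in the step edge $X^0$.

a) Suppose that $A/R\le\lambda\le(1-\epsilon)\lambda^*$ and, if $k\ge2$, that $\lambda J^{(2k-1)/(k-1)}\ge A$. Then $X^0$ is recovered with probability at least $1-N^{-c}$.

b) If $\lambda\ge(1+\epsilon)\lambda^*$, then $X^0$ is a global minimum with probability at most $\epsilon$.

c) The conclusion of b) also holds if $\lambda RJ^2\le1/A$. It holds as well if $k\ge2$, $\Delta>1$, $J\ge2$, and $\lambda J^{(2k-1)/(k-1)}\le1/A$.

All proofs are in the Appendix.

*Comments:*

1) For $k=2,3$, part a) strengthens the conclusion of [6] and also raises the constants $5$ and $14$ in (1.2) to $10$ and $20$. The proof of b) shows that, above these constants, $X^0$ is not even a coordinate-wise minimum.

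2) The bound $\bar\lambda$ does not involve $J$, but the global threshold for $k=1$ does. Take $J$ fixed, $R$ proportional to $N$, and $\lambda=\bar\lambda$. The probability of recovery tends to one if $J>\Delta$, and to zero if $J<\Delta$.

3) Let $k=2,3$, $\Delta>1$, $J\ge2$, and $R/\log N\to\infty$. Some $\lambda$ gives recovery with high probability if $J$ exceeds a large multiple of $(\log N)^{(k-1)/(2k-1)}$. No $\lambda$ does if $J$ is below a small multiple of it. Both exponents are less than $1/2$, the exponent needed to classify every pixel separately even without blur.

4) The competitors in b) and c) are positive whenever $X^0$ is. Those in b) may contain a spike of height of order $\sqrt{\log N}$, so b) refers to an unbounded grey scale.

## IV. Locally Constant, Planar, and Quadric Images

**Definition 2:** An image is *$(R,J)$-regular* if:

- every maximal constant run in a row or column has at least $R$ pixels;
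- any two distinct grey levels differ by at least $J$;
- the image is constant on the outer $R$ layers of $S_0$.

Edges may be curved and of any orientation, and several regions may meet at a junction. The number of regions is not restricted. Sharp tips are excluded.

**Theorem 2:** Let $k=1$. There is a constant $A$, depending only on $\gamma$ and $\Delta$, with the following property. If $X^0$ is $(R,J)$-regular, $\epsilon\in(0,1)$, and

$$R\min(1,\lambda)\ge A,\qquad \lambda J^2\ge A,\qquad \lambda\sigma^2\log(N_0/\epsilon)\le1/A,$$

then $X^0$ is recovered with probability at least $1-\epsilon$.

*Comments:*

1) For fixed $\sigma$ and $\epsilon$, the largest admissible $\lambda$ requires $R$ of order $\log N$ and $J$ of order $\sigma\sqrt{\log N}$.

2) The orders of this $\lambda$ and this $J$ are optimal for the class. The single-pixel argument for Theorem 1 b) applies to every image, which settles $\lambda$. For $J$, take a two-level octagon whose sides have length proportional to $N$. Switching a corner pixel of a diagonal side to the other level leaves $\Phi$ unchanged. It lowers the data term if a certain $N(0,\sigma^2)$ variable exceeds $\sqrt\beta J/2$. There are order $N$ independent variables of this kind. Hence recovery fails for every $\lambda$, with probability tending to one, if $\beta J^2\le7\sigma^2\log N$.

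For the higher orders, no conditions on component size and contrast can suffice for every PSF.

**Theorem 3:** Let $k\in\{2,3\}$ and $N_0>60$, and let $\mathcal K$ average $30$ consecutive pixels of a column. Choose coordinates so that $x=0$ is a central column of $S_0$. For an integer $a\ge3\Delta$, set

$$X^0(x,y)=30a+a\binom{x+k-1}{k-1}\mathbf 1\{x>0\}.$$

This image is constant on one half of the lattice, and planar ($k=2$) or quadric ($k=3$) on the other. It is not a global minimum of $\mathcal H$ for any $\lambda$ or any noise realization, even among positive images.

## V. Conclusion

For step edges, and for regular locally constant images in the first-order model, the validation criterion of [6] can be replaced by exact recovery at the global minimum, under the conditions above. This holds for every finite PSF with sum one. For locally planar and quadric images, some restriction on the blur or on the transitions is necessary.

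We have not computed the constants $A$, or how large $N$ must be in Theorem 1. We do not claim that the run length in Theorem 2 is optimal. The results concern the minimum itself and not the time needed to find it.

## Appendix

The letters $C$ and $c$ denote positive constants that may change from line to line. Put $p=\phi(1)$ and $c_0=2\phi(1)-\phi(2)$, so that $0<c_0<p<1$. By concavity, $\phi(u)+\phi(v)\ge\phi(u+v)+c_0$ for integers $u,v\ge1$. Hence, for nonzero integers $d_1,\dots,d_m$,

$$\sum\phi(d_i)\ge\phi\Big(\sum|d_i|\Big)+(m-1)c_0. \tag{A.1}$$

We use two standard facts [2]. If $\Pi$ is the orthogonal projection onto a subspace of dimension $d$, then

$$\Pr\big(\|\Pi\eta\|>\sigma\sqrt d+\sigma\sqrt{2\tau}\big)\le e^{-\tau},\qquad\tau>0. \tag{A.2}$$

Also, the maximum of $M$ independent $N(0,\sigma^2)$ variables is $(1+o(1))\sigma\sqrt{2\log M}$ in probability.

**Lemma 1:** Given $\nu$, there are an odd integer $w$ and a constant $C$, depending only on $\gamma$ and $\nu$, with the following property. Let $Q\subset S_0$ be a square of side $w$, and let $Q^\circ$ be the set of sites whose windows lie in $Q$. Suppose that $U=g(x)+P(x,y)$ on $Q$, where $\deg P<k$ and $g$ has at most $\nu$ knots. Then

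$$U_s^2\le C\sum_{s'\in Q^\circ}(\mathcal KU)_{s'}^2$$

for every $s$ in the central column of $Q$. If $g=0$, this holds for every $s\in Q$. The same statements hold with rows and columns exchanged.

*Proof:* The admissible $U$ form a finite union of finite-dimensional spaces. It therefore suffices to show that $\mathcal KU=0$ on $Q^\circ$ implies $U_s=0$.

Take $w=2(\nu+1)(2r+4)+1$. The left half of $Q$ contains a band of $2r+4$ columns on which $U$ is a polynomial of degree less than $k$. Since $\sum\gamma_i=1$, blurring preserves the terms of highest degree. The blurred polynomial vanishes on a $4\times4$ grid, so $U=0$ on the band. This settles the case $g=0$.

In general it follows that $\partial_yP=0$, so $U$ depends only on $x$ in $Q$. Let $\bar\gamma_i=\sum_j\gamma_{(i,j)}$, and let $i_0$ be the least index with $\bar\gamma_{i_0}\ne0$. If $U_s\ne0$, let $x^*$ be the first nonzero column to the right of the band. It lies no farther right than $s$. In column $x^*+i_0$ of $Q^\circ$ we have $\mathcal KU=\bar\gamma_{i_0}U(x^*)\ne0$, a contradiction. ∎

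### Proof of Theorem 1 a)

We begin with a single row. Let $I=\{-L+1,\dots,L\}$ and $f^0=J\mathbf 1\{x>0\}$. For an integer-valued $f=f^0+u$ on $I$, let $h(f)$ be the total cost of its knots in $I$. Put

$$q=\sum_{x\in I}\min(1,\lambda u(x)^2).$$

Let $\theta=1$ if $k=1$, and $\theta=1/32$ otherwise. Call $u$ *shallow* if $0<\max|u|<\theta J$.

**Lemma 2:** For every $\delta'>0$ there is $A_1=A_1(\delta',\Delta)$ with the following property. If $\lambda\le1/A_1$, $\lambda L\ge A_1$, and, for $k\ge2$, $\lambda J^{(2k-1)/(k-1)}\ge A_1$, then

$$h(f)\ge h(f^0)+c_0\mathbf 1\{u\text{ is shallow}\}-\delta'q .$$

*Proof:* Since $h(f^0)+c_0<4$, we may assume $u\neq0$, $h(f)\le4$, and $q\le4/\delta'$. Then $f$ has at most $4/p$ knots. So each half of $I$ contains an interval of at least $cL$ points on which $u$ is a polynomial of degree at most two. If this polynomial were nonzero, we would have $q\ge\lambda(cL-2)>4/\delta'$ for large $A_1$. Thus $u$ vanishes on a long interval in each half.

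Let $k=1$. Then $f$ takes both values $0$ and $J$. If it has only one knot, it is a translate of $f^0$ and $u$ is not shallow. The claim follows from (A.1).

Let $k\ge2$. Then $J^3\ge A_1^2$, so $J$ is large. The $k$ knots of $f^0$ have modulus at least $J$.

Suppose $u$ is shallow. At these $k$ cliques, $|\partial^kf|\ge3J/4$. Moreover, $f$ has a knot inside one half of $I$. Otherwise $u$ would be a polynomial on each half, and hence zero. Therefore $h(f)\ge k\phi(3J/4)+p\ge k+c_0$, as required.

Suppose instead that $|u|\ge J/32$ at exactly $m\ge1$ points. Let $\tilde u$ equal $u$ between the two intervals found above, and zero elsewhere on $\mathbb Z$. Every knot of $\tilde f=f^0+\tilde u$ is a knot of $f$ with the same value.

Put $\ell=m+1$, and choose a residue class modulo $\ell$ on which $|\tilde u|<J/32$. Let $\partial_\ell$ be the difference with step $\ell$. On this class, $\partial_\ell^kf^0$ takes the consecutive values $(J,-J)$ or $(J,-2J,J)$, while $|\partial_\ell^k\tilde u|\le J/4$. Also,

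$$\partial_\ell^k\tilde f(x)=\sum_iB(i)\,\partial^k\tilde f(x+i),$$

where $B$ is the $k$-fold convolution of the indicator of $\{0,\dots,\ell-1\}$. In particular, $0\le B\le\ell^{k-1}$.

Knots of modulus at most $\mu=pJ/(16\ell^{k-1})$ contribute at most $J/4$ to this sum. The contribution of the larger knots therefore changes sign at least $k-1$ times. One translate of $B$ does not change sign. A combination of two translates changes sign at most once: $B$ is log-concave without gaps, being a convolution of such sequences, so the ratio of two translates is monotone. Hence at least $k$ knots exceed $\mu$ in modulus, and

$$h(f^0)-h(f)\le k\min(1,\Delta/\mu)\le k(\Delta/\mu)^{1/(k-1)}\le CmJ^{-1/(k-1)}.$$

On the other hand, $q\ge m\min(1,\lambda J^2/1024)$. The hypotheses give $CJ^{-1/(k-1)}\le\delta'\min(1,\lambda J^2/1024)$ for large $A_1$. ∎

*Constants and marking.* Put

$$\nu=\lceil23/p\rceil,\qquad t_0=1280/p^2,\qquad \delta=\epsilon p/(24t_0),\qquad \rho=2r+k .$$

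Lemma 3 below supplies a constant $C_1$ that depends only on $\gamma$ and $\Delta$. Take $A_1$ from Lemma 2 with $\delta'=\delta/C_1$, and enlarge it so that $A_1>\rho C_1t_0$. Let $L=\lceil A_1/\lambda\rceil$. Choose $A\ge A_1$ so that $\lambda R\ge A$ implies $R\ge6L$ and $\lambda N>C_1t_0$. Since $\lambda\le5/(\sigma^2\log N)$, the weight $\lambda$ is small and $L$ is large when $N$ is large.

In each row, the $L$ pixels on either side of the edge form a *segment*. Fix $X=X^0+U$. A segment is *crowded* if it contains more than $\nu$ knots of $X$. Knots of $X$ contained in uncrowded segments are *free*. All other knots of $X$ are *marked*, and $n$ denotes their number. Define

$$z=\sqrt\lambda\,\|\mathcal KU\|,\qquad t=n+z^2,$$

$$\Psi=\sum_{\Gamma\text{ marked}}\phi(D_\Gamma X)-3\,\#\{\text{crowded segments}\}+c_0\,\#\{\text{uncrowded segments on which }U\text{ is shallow}\}.$$

The knots in a crowded segment cost more than $23$. Hence $\Psi\ge pn/2$, and $\Psi\ge20$ if any segment is crowded. Since $X^0$ has no knots with $b\ge1$, every knot of $U$ with $b\geq1$ is a marked knot of $X$ with the same value.

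**Lemma 3:** There is a constant $C_1=C_1(\gamma,\Delta)$ such that

$$\sum_{s\in S_0}\min(1,\lambda U_s^2)\le C_1t. \tag{A.3}$$

*Proof:* Take $w$ from Lemma 1, with $\nu+k$ in place of $\nu$. For each $s$, choose a square $Q_s$ of side $w$ containing $s$, with $s$ in its central column if possible. If this is impossible, then $Q_s$ is close to the left or right side and misses all segments.

Suppose $Q_s$ contains no marked knot. Then $U=g(x)+P(x,y)$ on $Q_s$, where $g$ has at most $\nu+k$ knots. We may take $g=0$ if $Q_s$ misses the segments. So Lemma 1 applies. In all cases,

$$\min(1,\lambda U_s^2)\le\#\{\text{marked knots in }Q_s\}+C\lambda\sum_{Q_s^\circ}(\mathcal KU)^2 .$$

Now sum over $s$. Each clique or site occurs at most $4w^2$ times. ∎

This has three consequences. First, applying Lemma 2 to each uncrowded segment gives

$$\Phi(X)-\Phi(X^0)\ge\Psi-\delta t. \tag{A.4}$$

Second, the support of $U$ has at most $C_1t/\lambda$ pixels. Third, suppose $U\ne0$ and $n=0$. Then some column of $U$ is a nonzero polynomial of degree at most two, so $t\ge\lambda N/C_1>t_0$. In particular, $t\ge1$ whenever $U\ne0$.

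Join two pixels if their distance is at most $\rho$, and call $U$ *connected* if its support is. No clique or window meets two components of the support, so $\delta\mathcal H$ is additive over components. It therefore suffices to consider connected $U\ne0$. The support of such a $U$ has diameter at most $\rho C_1t/\lambda$.

Consider five lines: the edge and the four sides of $S_0$. Say that $U$ is *near* a line if its support comes within $2L$ of it. Set $\alpha=2$ if $U$ is near no line. Set $\alpha=0$ if it is near both a vertical and a horizontal line. Otherwise set $\alpha=1$. Put $\xi_\alpha=\sigma\sqrt{2\alpha\lambda\log N}$, so that

$$\xi_\alpha^2\le(1-\epsilon)\,\alpha c_k^*/2\le20. \tag{A.5}$$

**Lemma 4:** With probability at least $1-N^{-c}$, every connected $U\ne0$ satisfies

$$\lambda|\langle\eta,\mathcal KU\rangle|\le z\,(\xi_\alpha+\delta\sqrt t).$$

*Proof:* Fix $\alpha$ and $j=\lceil t\rceil$, and note that $j\le2t$. Let $\mathcal C$ consist of the cliques with $b\ge1$ and the cliques contained in the first row. Let $E$ be the set of knots of $U$ in $\mathcal C$. Then $|E|\le n+\nu+k\le Cj$.

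The real images whose knots in $\mathcal C$ all belong to $E$ form a space $\mathcal V_E$ that contains $U$. An image with no knots in $\mathcal C$ is a polynomial of degree less than $k$, so $\dim\mathcal V_E\le|E|+6$.

We now count the possible sets $E$. Choose a root in the support of $U$, and tour a spanning tree of the support. The tour has length at most $Cj/\lambda$. Pick a pixel of the support in each clique of $E$, and list these pixels in order of first visit. Then $E$ is determined by the root, by $m\le Cj$ displacements of total length at most $Cj/\lambda$, and by one of at most $m_k$ cliques at each listed pixel. The number of such sequences of $m$ displacements is at most

$$e^{Cj}\Big(\sum_{d\in\mathbb Z^2}e^{-\lambda|d|}\Big)^m\le e^{Cj}(C/\lambda^2)^m .$$

If $\alpha=2$, there are $N_0^2$ choices of root. If $\alpha=1$, we take the root within $2L$ of a line, which leaves $CLN$ choices. If $\alpha=0$, the root is within $2L+Cj/\lambda$ of one of six intersection points. Altogether there are at most $N^\alpha\exp(Cj\log(1/\lambda))$ sets $E$.

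Apply (A.2) to each space $\mathcal K\mathcal V_E$, with

$$\tau=\alpha\log N+Cj\log(1/\lambda)+c'j/\lambda,\qquad c'=\delta^2/(16\sigma^2).$$

The total exceptional probability is at most $3\sum_{j\geq1}e^{-c'j/\lambda}\le N^{-c}$. Outside the exceptional event,

$$\sqrt\lambda\,\|\Pi\eta\|\le\xi_\alpha+C\sigma\sqrt{j\lambda\log(1/\lambda)}+\sigma\sqrt{2c'j}\le\xi_\alpha+\delta\sqrt t$$

for large $N$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 5:** For large $N$, if $U$ is connected, $t\le t_0$, $z\ge p/40$, and $\alpha\ge1$, then

$$\Psi\ge(1-\epsilon/2)\,\alpha c_k^*/2 .$$

*Proof:* We may assume $\Psi<20$. Then no segment is crowded, $U$ is shallow on at most $20/c_0$ segments, and $\Psi$ is at least the cost of the marked knots.

The support has diameter less than $L$, and parallel lines are at least $6L$ apart. So $U$ is near at most one line. Unless that line is the edge, *every* knot of $U$ is a marked knot of $X$ with the same value.

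Each row and column of $U$ vanishes near at least one of its ends. Thus every nonzero column of $U$ contains a knot of type $(0,k)$, and every nonzero row of $\partial_yU$ gives a knot of type $(k-1,1)$. Consequently $U$ has at most $t_0$ nonzero columns, and $\partial_yU$ has at most $t_0$ nonzero rows.

Let $M=\max|U|$, and suppose $M<\theta J$. A nonzero row of $U$ is then either shallow on its segment or zero on it. In the second case the row contains a marked knot. So $U$ has a bounded number of nonzero pixels, and $\|\mathcal KU\|\le CM$. Since $z\geq p/40$, we have in all cases

$$M\ge\min(\theta J,\;c\lambda^{-1/2}). \tag{A.6}$$

Let $k=1$, and consider a pixel where $|U|=M$. If $U$ is not near a horizontal line, the column through this pixel has marked knots costing at least $2\phi(M)$, by (A.1). If $U$ is not near a vertical line, the same holds for the row. Hence $\Psi\ge2\alpha\phi(M)$. By (A.6), $\phi(M)\ge(1-\epsilon/2)\phi(J)$ for large $N$, which proves the claim.

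Let $k\ge2$. Then $M\to\infty$ uniformly, by (A.6) and the hypothesis on $J$. We use a discrete form of Rolle's theorem. Suppose that a sequence $g$ vanishes near both ends, and that each of $\partial g,\dots,\partial^ig$ has at most $n'$ nonzero terms. Then $\partial^ig$ has $i+1$ terms of alternating sign and modulus at least $\max|g|/n'^{\,i}$.

This follows by induction. Adjoin a zero term at each end of the alternating list for $\partial^{i-1}g$. Between two consecutive entries of the list, some term of $\partial^ig$ carries at least a fraction $1/n'$ of the change, with the same sign. If $g$ vanishes near only one end, the same argument gives one such term.

Apply this with $n'=4t_0$, first to a column on which $|U|$ attains $M$, and then to the rows of $\partial_y^bU$ so obtained. The number of knots of $U$ of type $(a,b)$ with modulus at least $M/n'^{\,k}$ is then at least

- $(a+1)(b+1)$, if $U$ is near no side;
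- $b+1$, if $U$ is near the left or right side;
- $a+1$, if $U$ is near the top or bottom.

Now sum over the types, keeping only $b\ge1$ when $U$ is near the edge. This gives the following numbers of marked knots, each of cost $1-o(1)$.

| | near no line ($\alpha=2$) | near a side ($\alpha=1$) | near the edge ($\alpha=1$) |
|---|---|---|---|
| $k=2$ | 10 | 6 | 7 |
| $k=3$ | 20 | 10 | 16 |

Every entry is at least $\alpha c_k^*/2$. ∎

We can now finish. On the event of Lemma 4, (2.1) and (A.4) give, for every connected $U\ne0$,

$$\delta\mathcal H(U)\ge\Psi+z^2-2z\xi_\alpha-3\delta t .$$

If $t>t_0$, use $\Psi+z^2\ge pt/2$ and $3\delta\le p/4$. The right side is at least $pt/4-2\sqrt{20t}$, which is positive.

If $t\le t_0$, then $n\ge1$, $\Psi\ge p/2$, and $3\delta t\le\epsilon p/8$. When $\alpha=0$ or $z<p/40$, the right side is at least $p/2-p/4-p/8>0$. In the remaining case, use Lemma 5, (A.5), and $c_k^*\ge4p$ to obtain

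$$\delta\mathcal H(U)\ge\Psi-\xi_\alpha^2-\epsilon p/8\ge\epsilon c_k^*/4-\epsilon p/8>0 .$$

This proves a). ∎

### Proof of Theorem 1 b) and c)

*Part b).* Let $e_s$ be the indicator of the pixel $s$. Choose $cN^2$ interior pixels whose windows are disjoint and lie in $S$. The variables $Z_s=\langle\eta,\mathcal Ke_s\rangle/\sqrt\beta$ are independent $N(0,\sigma^2)$. With probability tending to one, some $Z_s$ exceeds $\sigma\sqrt{(4-\epsilon/2)\log N}$. If $u$ is the integer nearest to $Z_s/\sqrt\beta$, then

$$\delta\mathcal H(ue_s)\le m_k+\lambda(\beta/4-Z_s^2).$$

For large $N$ this is negative whenever $\lambda\ge(1+\epsilon/3)m_k/(4\sigma^2\log N)$. That proves b) for $k\ge2$, and for $k=1$ when $\phi(J)\ge1-\epsilon/3$.

In the remaining case, $k=1$ and $J<3\Delta/\epsilon$. Let $U=J$ on $\ell$ consecutive interior pixels of column $x_0$, and $U=0$ elsewhere. This moves part of the edge by one pixel and raises $\Phi$ by $2\phi(J)$. We have $\|\mathcal KU\|^2=\ell J^2\sum_i\bar\gamma_i^2+O(1)$. So we can choose $\ell$ with

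$$\|\mathcal KU\|^2=(2-\epsilon/2)\sigma^2\log N+O(1).$$

There are $cN/\log N$ vertical translates of $U$ whose blurred images have disjoint supports. With probability tending to one, one of them satisfies $\langle\eta,\mathcal KU\rangle\ge\|\mathcal KU\|^2$. For that translate, $\delta\mathcal H\le2\phi(J)-\lambda\|\mathcal KU\|^2<0$.

*Part c).* Taking $A\geq1$, we have $\lambda\le1$. It suffices to find a deterministic $U$ and a constant $c>0$ with

$$\Phi(X^0+U)\le\Phi(X^0)-cN_0,\qquad \lambda\|\mathcal KU\|^2\le cN_0/2 .$$

The last term of (2.1) then has variance $O(N)$, and Chebyshev's inequality applies.

If $\lambda RJ^2\le1/A$, erase the edge by changing its narrower side. This saves at least $p$ per row, and $\|U\|^2=N_0RJ^2$.

Under the other hypothesis, we replace the step in every row by a monotone integer ramp of width at most $CJ^{1/(k-1)}$. This gives $\|U\|^2\le CN_0J^{(2k-1)/(k-1)}$. If the ramp runs past the side of $S_0$, truncating it only lowers its cost and $\|U\|$. It remains to choose a ramp that saves a fixed amount per row.

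For $k=2$, use slope one. It costs $2\phi(1)$, whereas the step costs at least $2\phi(2)$.

For $k=3$, let the first differences of the ramp be the convolution of the indicators of two intervals of lengths $m\le m'$. This trapezoidal sequence has sum $mm'$, and the third differences of the ramp have absolute sum $4$.

For large $J$, take $m=\lfloor\sqrt J\rfloor$ and $m'=\lfloor J/m\rfloor$. If the remainder $J-mm'$ is positive, it is less than $m$, and we repeat that value once on the rising side of the trapezoid. The absolute sum becomes at most $6$, so the ramp costs at most $6p$. Since $\Delta>1$, we have $6p<3$, while the cost $2\phi(J)+\phi(2J)$ of the step tends to $3$.

For the remaining bounded range of $J\ge2$, take $m=1$ and $m'=J$. The ramp costs at most $4\phi(1)$, which is less than $2\phi(2)+\phi(4)$ when $\Delta>1$. ∎

### Proof of Theorem 2

Constants in this proof depend only on $\gamma$ and $\Delta$. Put $L=\lfloor R/2\rfloor$. To each jump of $X^0$ in a row or column, attach the *segment* consisting of the $L$ pixels on either side of the jump in that row or column. Segments in the same row or column are disjoint, and no segment meets the outer $L$ layers of $S_0$.

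Fix $X=X^0+U$. A knot of $X$ is now *free* if it is the only knot of $X$ in some segment, and *marked* otherwise. Define $n$, $z$, and $t=n+z^2$ as before. A segment is *anchored* if $U$ has a zero in each of its halves. Let $e$ be the number of unanchored segments.

*Step 1: Few segments are unanchored.* Take $w$ from Lemma 1 with $\nu=4$. We may assume $L\ge8w^2$. Consider a half segment, say horizontal, on which $U$ has no zero. Consider also the $L$ squares of side $w$ centered at its pixels.

Their union has $w$ rows, and each row meets at most two horizontal segments. So the union contains at most $4w$ horizontal cliques that are knots of $X^0$ or free knots of $X$. At least $L-4w^2\ge L/2$ of the squares contain none of these cliques.

Suppose such a square $Q$ contains no marked knot. Then $U$ depends only on $y$ in $Q$. It has at most four knots as a function of $y$, because each column of $Q$ meets at most two vertical segments. Lemma 1 gives $\sum_{Q^\circ}(\mathcal KU)^2\ge1/C$.

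Each pixel lies in at most two segments, and each clique or site lies in at most $w^2$ squares of side $w$. Summing over the unanchored segments gives

$$e\,(L/2)\min(1,\lambda/C)\le2w^2t .$$

For large $A$ it follows that $e\le c_0t/4$.

*Step 2: The energy.* On an anchored segment, $X$ takes both values that $X^0$ takes there. If $X$ has $m$ knots in the segment, then by (A.1) they cost at least $(m-1)c_0$ more than the jump of $X^0$. An unanchored segment saves at most $1$ against the cost of its marked knots. Every knot outside the segments costs at least $p$. Hence $\Phi(X)-\Phi(X^0)\ge c_0n/2-e$, and

$$\Phi(X)-\Phi(X^0)+z^2\ge c_0t/4. \tag{A.7}$$

*Step 3: Counting.* Let $\mathcal P$ be the set of grey levels of $X^0$. Write $U=V+W$, where $V=U\mathbf 1\{X\notin\mathcal P\}$. Then $X^0+W$ takes its values in $\mathcal P$.

On an anchored segment with a single knot of $X$, we have $V=0$. There are at most $n+e\le2t$ other segments. Every knot of $V$ is a knot of $X$ or of $X^0$. It is therefore marked, or it is the true jump or the free knot of one of these other segments. So $V$ has at most $5t$ knots.

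Let $\kappa$ be the least modulus of a nonzero coefficient of $\gamma$. Call a site *loud* if $|\mathcal KW|\ge\kappa J/2$ there. On a window containing no knot of $V$, either $W=0$ or $W=U$. Hence the number of loud sites is at most

$$5(2r+1)^2t+\frac{4z^2}{\lambda\kappa^2J^2}\le Ct .$$

Let $F$ be the frame formed by the outer $2r+1$ layers of $S_0$. It is connected and meets no segment, and $X^0$ is constant on it. So $W$ has at most $n$ knots in $F$. The *record* of $W$ consists of:

- its value at one fixed pixel of $F$;
- its knots in $F$, with its values on them;
- its loud sites, with its values on their windows.

Since $|\mathcal P|\le N_0^2$, at most $N_0^{Cj}$ records arise from perturbations with $t\le j$, for any integer $j\ge1$.

We claim that the record determines $W$. Let $Z\ne0$ vanish on $F$ and have all its nonzero entries of modulus at least $J$. Let $s$ and $i$ be the lexicographically least points in the supports of $Z$ and $\gamma$. Then $s+i\in S$, and

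$$|(\mathcal KZ)_{s+i}|=|\gamma_iZ_s|\ge\kappa J. \tag{A.8}$$

Now let $W$ and $W'$ have the same record. Their difference vanishes on $F$, and its nonzero entries have modulus at least $J$. Moreover, $\mathcal K(W-W')$ is zero at the loud sites and has modulus less than $\kappa J$ elsewhere. By (A.8), $W=W'$.

Given its set of knots, $V$ lies in a space of dimension at most $5j+1$. Consequently, all the vectors $\mathcal KU$ with $t\le j$ lie in a fixed family of at most $N_0^{Cj}$ subspaces, each of dimension at most $5j+2$.

*Step 4: If $U\ne0$, then $t\ge1$.* Suppose $t<1$. Then $n=e=0$ and $V$ is constant. Also, $U$ equals some integer $v$ throughout $F$. On the first row of $S$ we have $\mathcal KU=v$, so $\lambda Nv^2<1$. Since $\lambda N\ge\lambda(R-2r)\ge1$, we get $v=0$.

It follows that $V=0$, and that $U=W$ vanishes on $F$. If $U\ne0$, then (A.8) gives $t\ge\lambda\kappa^2J^2\ge1$ for large $A$, a contradiction.

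*Step 5: The noise.* Apply (A.2) to the subspaces of Step 3, with $\tau=Cj\log N_0+j\log(2/\epsilon)$. The total exceptional probability is at most $\sum_{j\geq1}(\epsilon/2)^j\le\epsilon$. Outside the exceptional event, take $j=\lceil t\rceil\le2t$. Every $U\ne0$ then satisfies

$$2\lambda|\langle\eta,\mathcal KU\rangle|\le Ct\sqrt{\lambda\sigma^2\log(N_0/\epsilon)}\le Ct/\sqrt A<c_0t/4$$

for large $A$. With (2.1) and (A.7), this gives $\delta\mathcal H(U)>0$. ∎

### Proof of Theorem 3

Let $g(x)=a\binom{x+k-1}{k-1}\mathbf 1\{x\ge0\}$. This sequence has exactly one knot. Up to a constant, each row of $X^0$ is $g-a\mathbf 1\{x=0\}$, which has $k$ knots of modulus at least $a$. Since $\phi(a)\ge3/4$, we get $\Phi(X^0)\ge3kN_0/4$.

Define

$$U(x,y)=a\,\mathbf 1\{x=0\}\big(1-30\cdot\mathbf 1\{y\equiv0\bmod30\}\big).$$

Then $\mathcal KU=0$, so the data term does not change. The image $X^0+U$ is positive, and it differs from $30a+g(x)$ at no more than $\lceil N_0/30\rceil$ pixels. Therefore

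$$\Phi(X^0+U)\le N_0+m_k\lceil N_0/30\rceil .$$

For $k=2,3$ and $N_0>60$, this is less than $3kN_0/4$. ∎

## References

[1] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, vol. 3, pp. 203–268, 2001.

[2] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities.* Oxford: Oxford Univ. Press, 2013.

[3] X. Chen, M. K. Ng, and C. Zhang, "Non-Lipschitz $\ell_p$-regularization and box constrained model for image restoration," *IEEE Trans. Image Process.*, vol. 21, pp. 4709–4721, 2012.

[4] Y. De Castro, V. Duval, and R. Petit, "Exact recovery of the support of piecewise constant images via total variation regularization," arXiv:2307.03709.

[5] Z. Fan and L. Guan, "Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs," *Ann. Statist.*, vol. 46, pp. 3217–3245, 2018.

[6] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 14, pp. 367–383, 1992.

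[7] Y. Giga, H. Kuroda, J. Okamoto, and K. Sakakibara, "From the Kobayashi–Warren–Carter model to the Potts model in image analysis," arXiv:2612.04984.

[8] M. Holler and B. Wirth, "Exact reconstruction and reconstruction from noisy data with anisotropic total variation," arXiv:2207.04757.

[9] M. Hurn and C. Jennison, "An extension of Geman and Reynolds' approach to constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 18, pp. 657–662, 1996.

[10] S. Karlin, *Total Positivity*, vol. I. Stanford, CA: Stanford Univ. Press, 1968.

[11] M. Nikolova, "Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares," *Multiscale Model. Simul.*, vol. 4, pp. 960–991, 2005.

[12] M. Nikolova, M. K. Ng, S. Zhang, and W.-K. Ching, "Efficient reconstruction of piecewise constant images using nonsmooth nonconvex minimization," *SIAM J. Imaging Sci.*, vol. 1, pp. 2–25, 2008.

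[13] R. Peierls, "On Ising's model of ferromagnetism," *Proc. Cambridge Philos. Soc.*, vol. 32, pp. 477–481, 1936.

[14] S. Xu and Z. Fan, "Iterative alpha expansion for estimating gradient-sparse signals from linear measurements," arXiv:1905.06097.

[15] C. Yang, "Stochastic methods for image restoration," Ph.D. thesis, Univ. Massachusetts, Amherst, 1991.

[16] C.-H. Zhang and T. Zhang, "A general theory of concave regularization for high-dimensional sparse estimation problems," *Statist. Sci.*, vol. 27, pp. 576–593, 2012.
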